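\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,booktabs,cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{\LARGE \bf Equilibria and Basin Boundaries of Chain-Structured\\ Threshold Linear Networks via Continued Fractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An associative memory fails when a cue crosses from the region of attraction of one memory into that of another. Chain-structured threshold-linear networks store $n-1$ memories in a row, and we ask which of these regions share a wall. We answer this for all nonresonant parameters; for each $n$, this excludes only finitely many ratios of the two weight parameters, none of them rational. Two memories share a wall of codimension one if and only if their distance along the chain is neither two nor three. The proof rests on a classification of all equilibria, which turns out to be arithmetic. The weights define a rotation number, and the equilibria correspond to words in its continued-fraction approximants, subject to one rule on adjacent letters. For irrational rotation numbers, the number of equilibria is asymptotic to $C\lambda^n$. The rate $\lambda$ increases from $1.5436\ldots$ to the golden ratio, jumps at every rational rotation number, and increases only by jumps.
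\end{abstract}

\section{Introduction}\label{sec:intro}
An associative memory retrieves a stored pattern by letting a cue relax to an attractor. Its errors are governed by the way in which the regions of attraction (ROAs) fit together. For example, when one cue is gradually deformed into another, the retrieved memory changes each time the cue crosses a wall between two ROAs. He and Li \cite{heli} built an online memory system on a chain-structured threshold-linear network (CSTLN). They exhibited $n-1$ attractors, a saddle point between each two consecutive attractors, and hyperplanes that separate consecutive ROAs inside certain invariant polyhedra. This local picture suggests that the ROAs are themselves arranged in a chain. We ask whether they are. Since walls are formed by stable manifolds of saddles, we must first find all the equilibria of the network.

A CSTLN is the combinatorial threshold-linear network \cite{diversity} of an undirected path, with a wider range of parameters. For undirected graphs and the usual parameter range, the stable equilibria correspond to the maximal cliques \cite{pattern}. Unstable equilibria can be tested one support at a time by determinant signs, and graph rules settle many supports independently of the parameters \cite{fixed}. The list of supports can depend on the parameters, as five-neuron examples in \cite{fixed} show, and changes in this list are studied in \cite{geometry}. In the symmetric case, equilibria also correspond to KKT points of a parametrized Motzkin--Straus program, whose symmetries are studied in \cite{kkt}. The closest analysis of a path is due to Misiak and Dziubi\'nski \cite{games}. They classify the stable equilibria of a public-goods game by splitting them into active blocks and checking each junction. We use the same splitting, but our junction inequality is reversed and we need the unstable equilibria as well. To our knowledge, neither the full set of equilibria of a CSTLN nor the adjacency of its ROAs has been determined.

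We determine both, for every $n$ and all nonresonant parameters. These are exactly the parameters for which there are finitely many equilibria. The possible lengths of active blocks are read off from the continued fraction of one number $\alpha$, and we give every equilibrium and its number of unstable directions in closed form (Section~\ref{sec:TLN}). We then count the equilibria (Section~\ref{sec:count}). The count increases strictly across every resonance, and its exponential growth rate is a pure jump function of $\alpha$. Staircase-shaped entropy functions are known for other systems \cite{gap}; the one found here has a jump at every rational. Finally, we follow the unstable manifolds of all saddles with one unstable direction (Section~\ref{sec:ROA}). The ROAs are far from forming a chain: each memory shares a wall with its immediate neighbors and with every memory at least four steps away, and with no others. Section~\ref{sec:example} works out the seven-neuron network of \cite{heli}.

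\textbf{Notation:} We write $[n]=\{1,\dots,n\}$ and $[y]_+=\max\{y,0\}$. The all-ones vector is $\mathbf 1$, and $\mathbf 1_\sigma$ is the indicator vector of $\sigma\subseteq[n]$. Vectors in $\mathbb R^n$ are extended by zero at positions $0$ and $n+1$. For $v\ge0$, let $|v|=\mathbf 1^\top v$. The \emph{index} of a hyperbolic equilibrium is the dimension of its unstable subspace. For power series, $F\succeq G$ means that $F-G$ has nonnegative coefficients.

\section{Threshold Linear Networks on a Chain}\label{sec:TLN}
In this section, we recall the network, introduce the arithmetic that governs it, and classify its equilibria.

\begin{definition}[\cite{heli}]
Let $n\ge2$, $\epsilon\in(0,1)$ and $\delta,c>0$. A \emph{CSTLN} is the system
\begin{equation}\label{eq:tln}
\dot x=-x+[y]_+,\qquad y=Wx+c\mathbf 1,\qquad x\in\mathbb R^n,
\end{equation}
where $W_{kk}=0$, $W_{k\ell}=-1+\epsilon$ if $|k-\ell|=1$, and $W_{k\ell}=-1-\delta$ otherwise. For $i\in[n-1]$, let $\sigma^i=\{i,i+1\}$. The $i$-th \emph{memory} is the attractor $x^{*,i}=\frac{c}{2-\epsilon}\mathbf 1_{\sigma^i}$.
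\end{definition}

Set $a=1+\delta$, $b=\epsilon+\delta$ and $\rho=\delta/b$, so that $b<a$ and $0<\rho<1$. Then
\begin{equation}\label{eq:y}
y_k=ax_k+b(x_{k-1}+x_{k+1})-h,\quad h:=a\mathbf 1^\top x-c .
\end{equation}

\begin{definition}
The \emph{rotation number} of a CSTLN is the number $\alpha\in(\frac14,\frac13)$ with
\begin{equation}
2\cos(2\pi\alpha)=-\rho=-\frac{\delta}{\epsilon+\delta}.
\end{equation}
The CSTLN is \emph{nonresonant} if $k\alpha\notin\mathbb Z$ for $1\le k\le n+1$.
\end{definition}

For each $n$, only finitely many values of $\epsilon/\delta$ are resonant. By Niven's theorem \cite{niven}, the only rational values of the cosine at rational multiples of $\pi$ are $0,\pm\frac12,\pm1$. Hence a rational $\epsilon/\delta$ gives an irrational $\alpha$, which is nonresonant for every $n$.

\subsection{Approximants of the rotation number}

\begin{definition}\label{def:approx}
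Start from the bracket $(\frac01,\frac13)$ around $\alpha$. Given a bracket $(\frac{p_L}{q_L},\frac{p_R}{q_R})$, form the mediant $\frac{p_L+p_R}{q_L+q_R}$. Stop if it equals $\alpha$. Otherwise, let it replace the endpoint on the same side of $\alpha$, and repeat. The endpoints of all these brackets are the \emph{approximants} of $\alpha$, and $\mathcal Q$ is the set of their denominators. The \emph{error} of an approximant $p/q$ is $\eta_q=q\alpha-p$.
\end{definition}

This is the Stern--Brocot algorithm. For irrational $\alpha$, it produces the convergents and intermediate fractions of the continued fraction of $\alpha$ that lie in $[0,\frac13]$. The next lemma is classical (see \cite{khinchin}); we prove it in the form we need.

\begin{lemma}\label{lem:arith}
(a) At each step, the discarded endpoint has a larger absolute error than both endpoints of the new bracket. In particular, $\eta_1=\alpha>|\eta_q|$ for $q\in\mathcal Q\setminus\{1\}$. The set $\mathcal Q$ begins $1,3,4$, and each later element exceeds its predecessor by at least $3$.

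(b) Let $q\ge3$ and $p$ be integers, with $k\alpha\notin\mathbb Z$ for $1\le k\le q$ and $\eta:=q\alpha-p\in(-\frac12,\frac12)$. Then $q\in\mathcal Q$ and $\eta=\eta_q$ if and only if no number $k\alpha-\ell$ with $1\le k<q$ and $\ell\in\mathbb Z$ lies in the closed interval between $0$ and $\eta$.
\end{lemma}

\begin{proof}
(a) The endpoints have errors of opposite signs, and the error of the mediant is their sum. So the mediant replaces the endpoint of larger absolute error, and has a smaller absolute error than that endpoint. The first step replaces $\frac01$ by $\frac14$. From then on both denominators are at least $3$.

(b) Since $\alpha$ is not a fraction with denominator at most $q$, some bracket satisfies $\max(q_L,q_R)\le q<q_L+q_R$. Every bracket has $q_Lp_R-p_Lq_R=1$, so every integer pair is
\[
(k,\ell)=k_1(q_L,p_L)+k_2(q_R,p_R),\qquad k_1,k_2\in\mathbb Z .
\]
If $1\le k\le q$, then either $k_1\ge1$ and $k_2\le0$, or $k_2\ge1$ and $k_1\le0$. In the first case $k\alpha-\ell\ge\eta_{q_L}>0$, with equality only for the left endpoint. In the second case $k\alpha-\ell\le\eta_{q_R}<0$, with equality only for the right endpoint. Thus the stated condition holds if $(q,p)$ is an endpoint of this bracket. If it is not, then $q\notin\mathcal Q$, both endpoints have denominator less than $q$, and one of them has its error strictly between $0$ and $\eta$.
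\end{proof}

\subsection{Classification of equilibria}
We first remove the global inhibition $h$ by rescaling.

\begin{lemma}\label{lem:reduce}
The formula
\begin{equation}\label{eq:scale}
x=\frac{c\,v}{a|v|-b}
\end{equation}
is a bijection onto the equilibria of \eqref{eq:tln} from the nonzero vectors $v\ge0$ that satisfy, for all $k\in[n]$,
\begin{subequations}\label{eq:lcp}
\begin{align}
v_{k-1}+\rho v_k+v_{k+1}&=1\quad\text{if }v_k>0,\label{eq:on}\\
v_{k-1}+v_{k+1}&\le1\quad\text{if }v_k=0.\label{eq:off}
\end{align}
\end{subequations}
Inequality \eqref{eq:off} is strict exactly when $y_k<0$.
\end{lemma}

\begin{proof}
By \eqref{eq:y}, $x$ is an equilibrium if and only if $x\ge0$ and $\delta x_k+b(x_{k-1}+x_{k+1})\le h$ for all $k$, with equality when $x_k>0$. The origin is not an equilibrium, so $h>0$. Then $v=bx/h$ satisfies \eqref{eq:lcp}, and the definition of $h$ gives \eqref{eq:scale}. Conversely, \eqref{eq:on} and $\rho<1$ imply
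\begin{equation}\label{eq:window}
v_{k-1}+v_k+v_{k+1}>1\quad\text{whenever }v_k>0 .
\end{equation}
Hence $a|v|>b$. The vector \eqref{eq:scale} has $h=bc/(a|v|-b)>0$ and $bx/h=v$, so it is an equilibrium. Off the support, $y_k=h(v_{k-1}+v_{k+1}-1)$.
\end{proof}

For $\eta\in(-\frac12,\frac12)$, define
\begin{equation}\label{eq:profile}
u_k(\eta)=\frac{\sin(\pi k\alpha)\,\sin(\pi(k\alpha-\eta))}{2\sin^2(\pi\alpha)\cos(\pi\eta)} .
\end{equation}
The \emph{block} of $q\in\mathcal Q$ is the vector $(u_1(\eta_q),\dots,u_q(\eta_q))$. Its last entry is zero, so the block of $q=1$ is one silent neuron.

\begin{definition}
A word $(q_1,\dots,q_K)$ with letters in $\mathcal Q$ is \emph{admissible} if
\begin{equation}\label{eq:adm}
\eta_{q_j}+\eta_{q_{j+1}}>0\qquad\text{for }1\le j<K .
\end{equation}
Its \emph{size} is $q_1+\dots+q_K$.
\end{definition}

\begin{theorem}[All equilibria]\label{thm:class}
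The equilibria of a nonresonant CSTLN are in bijection with the admissible words of size $n+1$ other than $(1,\dots,1)$. The equilibrium of a word is \eqref{eq:scale}, where $(v_1,\dots,v_n,0)$ is the concatenation of its blocks. The block of $q$ consists of $q-1$ active neurons followed by a zero. Every equilibrium has $y_k\ne0$ for all $k$ and is hyperbolic, with index
\begin{equation}\label{eq:index}
\sum_{j=1}^K\lfloor2q_j\alpha\rfloor-1 .
\end{equation}
\end{theorem}

\begin{proof}
We first solve the recurrence in \eqref{eq:on}. Since $4\sin^2(\pi\alpha)=2+\rho$, we have
\[
u_k(\eta)=\frac1{2+\rho}\Big(1-\frac{\cos(2\pi k\alpha-\pi\eta)}{\cos(\pi\eta)}\Big).
\]
This sequence satisfies $u_{k-1}+\rho u_k+u_{k+1}=1$, with
\begin{equation}\label{eq:u1}
u_0(\eta)=0,\qquad u_1(\eta)=\frac12-\frac{\tan(\pi\eta)}{2\tan(\pi\alpha)} .
\end{equation}
As $u_1(\eta)$ takes each real value once, every solution of the recurrence that vanishes at $k=0$ has the form \eqref{eq:profile} for a unique $\eta$.

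Next, let $v\ge0$ satisfy \eqref{eq:on}. Its zeros in $\{0,\dots,n+1\}$ cut this interval into segments of lengths $q_1,\dots,q_K$. On a segment of length $q$, the vector $v$ is a translate of some $u(\eta)$ with $u_q(\eta)=0$. Nonresonance gives $\sin(\pi q\alpha)\ne0$, so $\eta\equiv q\alpha\pmod1$. It then follows from \eqref{eq:profile} that $u_{q-k}(\eta)=u_k(\eta)$. Moreover, $u_k(\eta)>0$ if and only if there is no integer in the closed interval between $k\alpha-\eta$ and $k\alpha$. By Lemma~\ref{lem:arith}(b), a segment of length $q\ge3$ is positive in its interior if and only if $q\in\mathcal Q$ and $\eta=\eta_q$. A segment of length $1$ has $\eta=\alpha=\eta_1$, and a segment of length $2$ has $\eta=2\alpha-1$.

Now consider the zero between consecutive segments with parameters $\eta$ and $\eta'$. By symmetry and \eqref{eq:u1}, the left side of \eqref{eq:off} equals
\[
u_1(\eta)+u_1(\eta')=1-\frac{\tan(\pi\eta)+\tan(\pi\eta')}{2\tan(\pi\alpha)} .
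\]
So \eqref{eq:off} holds if and only if $\eta+\eta'\ge0$. Equality is excluded by nonresonance, since the two lengths sum to at most $n+1$. A segment of length $2$ would have a neighbor, because $n\ge2$, and would give $\eta+\eta'\le3\alpha-1<0$. It therefore cannot occur. Together with Lemma~\ref{lem:reduce}, this proves the bijection and shows that all $y_k$ are nonzero. The excluded word corresponds to $v=0$.

Finally, we compute the index. Near an equilibrium with support $\sigma$, the vector field is affine. Its Jacobian is block triangular, with diagonal blocks $-I$ and $T-a\mathbf 1\mathbf 1^\top$. Here $T=\delta I+bA_\sigma$, where $A_\sigma$ is the adjacency matrix of the path restricted to $\sigma$. A letter $q$ contributes to $T$ the eigenvalues
\[
2b\big(\cos(\pi k/q)-\cos(2\pi\alpha)\big),\qquad k=1,\dots,q-1 .
\]
Since $0<|\eta_q|<\frac12$, the number $2q\alpha$ is not an integer. So none of these eigenvalues vanishes, and $\lfloor2q\alpha\rfloor$ of them are positive. From $Tv_\sigma=b\mathbf 1$ we obtain
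\[
\det(T-a\mathbf 1\mathbf 1^\top)=(1-a|v|/b)\det T ,
\]
and the first factor is negative. By interlacing, subtracting $a\mathbf 1\mathbf 1^\top$ lowers the number of positive eigenvalues by zero or one. The determinant changes sign, so it lowers this number by one.
\end{proof}

\textbf{Remark:} Nonresonance cannot be dropped. Let $\alpha=P/Q$ in lowest terms with $Q\le n+1$. Put $v_k=u_k(\eta)$ for $k<Q$ and $v_k=0$ for $k\ge Q$. Here $u_Q(\eta)=0$ for every $\eta$. At $\eta=0$, the entries $v_1,\dots,v_{Q-1}$ are positive and $v_{Q-1}=\frac12$. So \eqref{eq:lcp} holds for all small $\eta$, and there is a continuum of equilibria.

In a nonresonant CSTLN, maximal runs of $1$, $4$, $5$, $7$ or $8$ active neurons thus never occur at equilibrium, and there is an equilibrium with all neurons active exactly when $n+1\in\mathcal Q$. In contrast, the supports of low index do not depend on $\alpha$.

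\begin{corollary}\label{cor:low}
In a nonresonant CSTLN, the equilibria of index $0$ are the memories. There is one equilibrium $x^\dagger_{ij}$ of index $1$ for each pair $i<j$ in $[n-1]$ with $j-i=1$ or $j-i\ge4$, and there are no others. The support of $x^\dagger_{ij}$ is $\sigma^i\cup\sigma^j$.
\end{corollary}

\begin{proof}
The value of $\lfloor2q\alpha\rfloor$ is $0$, $1$, $2$ for $q=1,3,4$, and is at least $3$ for $q\ge7$. The letter $1$ may be adjacent to any letter. Apart from letters $1$, a word of index $0$ consists of one letter $3$, and a word of index $1$ consists of one letter $4$ or two letters $3$. Since $\eta_3<0$, two letters $3$ must be separated by at least one letter $1$. This is the condition $j-i\ge4$.
\end{proof}

The statement on index $0$ agrees with \cite{pattern}, and the saddles with $j=i+1$ are those of \cite{heli}.

\section{Counting Equilibria}\label{sec:count}
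Let $N_n(\alpha)$ be the number of equilibria of a nonresonant CSTLN. The admissible words of size at most $N$ depend only on the signs of $k\alpha-\ell$ for $k\le N$. They are therefore the same throughout each \emph{Farey interval of order $N$}, that is, each open interval into which the fractions of denominator at most $N$ cut $(\frac14,\frac13)$. So it suffices to consider irrational $\alpha$.

Let $F_\alpha(z)$ be the generating function of the admissible words by size, including the empty word. Then
\begin{equation}\label{eq:coef}
N_n(\alpha)=[z^{n+1}]F_\alpha(z)-1 .
\end{equation}
Let $G_\alpha(z)$ count those admissible words that avoid the letter $1$. We compute these series by adding letters in order of increasing absolute error.

\begin{lemma}\label{lem:add}
Let $H$ count the admissible words over $\mathcal A\subset\mathcal Q$. Let $\mathcal B\subset\mathcal Q$ consist of letters whose errors have a common sign and exceed those of $\mathcal A$ in absolute value. With $\omega=\sum_{q\in\mathcal B}z^q$, the admissible words over $\mathcal A\cup\mathcal B$ are counted by
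\begin{equation}\label{eq:maps}
\frac{H}{1-\omega H}\ \ \text{(positive sign)},\qquad H+\omega\ \ \text{(negative sign)}.
\end{equation}
In particular, $F_\alpha=G_\alpha/(1-zG_\alpha)$.
\end{lemma}

\begin{proof}
In the positive case, a letter of $\mathcal B$ may be adjacent to every letter. So the letters of $\mathcal B$ cut a word into arbitrary admissible words over $\mathcal A$. In the negative case, a letter of $\mathcal B$ may be adjacent to no letter, so it occurs only as a one-letter word.
\end{proof}

Starting from $H=1$ and applying \eqref{eq:maps} to the letters $q\le n+1$ gives $N_n(\alpha)$ exactly. When $\alpha$ crosses a rational, some words appear and others disappear. We now show that the balance is always positive.

\begin{theorem}[Monotonicity]\label{thm:mono}
The count $N_n$ is constant on each Farey interval of order $n+1$. As $\alpha$ increases through a reduced fraction $P/Q\in(\frac14,\frac13)$ with $Q\le n+1$, it increases by at least $2(n+2-Q)$. Moreover, for every reduced fraction $P/Q$ and all irrational $\alpha<P/Q<\alpha'$ in $(\frac14,\frac13)$,
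\begin{equation}\label{eq:Gmono}
G_{\alpha'}-G_\alpha\succeq2z^Q .
\end{equation}
\end{theorem}

\begin{proof}
We work modulo $z^{n+2}$ and take irrationals $\alpha^-<P/Q<\alpha^+$ sufficiently close to $P/Q$. For both, Definition~\ref{def:approx} runs identically until it reaches the bracket whose mediant is $P/Q$. Let $q_L,q_R$ be its denominators. Put
\[
l=z^{q_L},\qquad r=z^{q_R},\qquad m=lr=z^Q .
\]
The errors $\eta_{q_L}$ and $\eta_{q_R}$ are close to $1/Q$ and $-1/Q$, and their sum $\eta_Q$ is close to $0$. Let $H^\pm$ count the admissible words for $\alpha^\pm$ over $q_L$, $q_R$ and all later letters.

For $\alpha^-$, we have $\eta_Q<0$. The later letters up to $n+1$ are $Q$ and those of the form $q_L+kQ$, with errors $\eta_{q_L}+k\eta_Q$. In order of increasing absolute error, we add $Q$ (negative), then all $q_L+kQ$ with $k\ge0$ (positive), then $q_R$ (negative). Lemma~\ref{lem:add} gives
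\[
H^-=r+\frac{1-m^2}{D^-},\qquad D^-:=1-l-m-lm .
\]
For $\alpha^+$, we have $\eta_Q>0$. We add $Q$ (positive), then all $q_R+kQ$ with $k\ge0$ (negative), then $q_L$ (positive). This gives
\[
H^+=\frac{1+r}{D^+}=r+\frac{1+m+2rm}{D^+},\quad D^+:=1-l-2m .
\]
Using $D^--(1-m)D^+=2m(D^++m)$, we find
\[
H^+-H^-=2m\Big[\frac{1+m}{D^-}\Big(1+\frac m{D^+}\Big)+\frac r{D^+}\Big]\succeq2z^Q .
\]

It remains to add the letters discarded earlier. By Lemma~\ref{lem:arith}(a), they come in the same order and with the same signs for $\alpha^-$ and $\alpha^+$, and the last one is $1$. A negative letter leaves the difference of the two series unchanged. A positive letter $q$ divides it by $(1-z^qH^+)(1-z^qH^-)$, where $H^\pm$ now denote the current series. Both operations preserve the lower bound. Hence $G_{\alpha^+}-G_{\alpha^-}\succeq2z^Q$, and the last step gives
\[
F_{\alpha^+}-F_{\alpha^-}\succeq\frac{2z^Q}{(1-z)^2}.
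\]
The coefficient of $z^{n+1}$ on the right is $2(n+2-Q)$. To obtain \eqref{eq:Gmono}, sum the differences over the fractions of denominator at most $n+1$ between $\alpha$ and $\alpha'$, and let $n\to\infty$.
\end{proof}

Thus the number of equilibria alone determines the Farey interval of order $n+1$ that contains $\alpha$. We next let the chain grow.

\begin{theorem}[Growth rate]\label{thm:growth}
For every irrational $\alpha\in(\frac14,\frac13)$, there are $C(\alpha),\lambda(\alpha)>0$ such that
\[
N_n(\alpha)\sim C(\alpha)\lambda(\alpha)^n\qquad(n\to\infty).
\]
As a function on these irrationals, $\lambda$ has the following properties.
\begin{enumerate}
\item It is continuous and strictly increasing, and its two one-sided limits differ at every rational in $(\frac14,\frac13)$.
\item The closure of its range has Hausdorff dimension zero. In particular, its total increase is the sum of its jumps.
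\item Its limit at $\frac14$ is the positive root $1.5436\ldots$ of $\lambda^4=\lambda^3+2$, and its limit at $\frac13$ is $(1+\sqrt5)/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The word $(3)$ and all words $(4,\dots,4)$ are admissible. For an upper bound, ignore \eqref{eq:adm} and use the spacing in Lemma~\ref{lem:arith}(a). For $0\le z\le0.7$, this gives
\[
z^3+\frac1{1-z^4}\le G_\alpha(z)\le\Big(1-z^3-\frac{z^4}{1-z^3}\Big)^{-1}.
\]
Hence $G_\alpha(\frac23)>\frac32$ and $G_\alpha(0.7)<4$. The equation $zG_\alpha(z)=1$ therefore has a simple root $z_\alpha\in(\frac14,\frac23)$. The series $zG_\alpha$ has nonnegative coefficients and linear term $z$, so by the triangle inequality there is no other root in $|z|\le z_\alpha$. Thus $F_\alpha$ is meromorphic in $|z|<0.7$, with a unique and simple pole of least modulus. The asymptotic formula follows from \eqref{eq:coef}, with $\lambda(\alpha)=1/z_\alpha$. This is the standard argument for supercritical sequences \cite{flajolet}.

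The bound $G_\alpha(0.7)<4$ also gives an absolute constant $M$ with $1\le(zG_\alpha)'\le M$ on $[0,\frac23]$. If $\alpha<P/Q<\alpha'$, then \eqref{eq:Gmono} yields
\[
z_{\alpha'}G_\alpha(z_{\alpha'})\le1-2\cdot4^{-Q-1}.
\]
So $z_\alpha-z_{\alpha'}\ge2\cdot4^{-Q-1}/M$. This proves strict monotonicity and the jump at $P/Q$.

Next, suppose that $G_\alpha$ and $G_{\alpha'}$ agree through degree $N$, as they do within a Farey interval of order $N$. Then they differ by at most $4(20/21)^N$ on $[0,\frac23]$. The same bound holds for $|z_\alpha-z_{\alpha'}|$, and so
\begin{equation}\label{eq:modulus}
|\lambda(\alpha)-\lambda(\alpha')|\le64\,(20/21)^N .
\end{equation}
This proves continuity. It also covers the closure of the range by at most $N^2$ intervals of length $64(20/21)^N$, which proves 2).

As $\alpha\downarrow\frac14$, the letters other than $1$ below any fixed bound become $4$ (positive, with error near $0$) and $3+4k$, $k\ge0$ (negative, with errors near $-\frac14$). As $\alpha\uparrow\frac13$, they become $3$ (negative, with error near $0$) and $4+3k$, $k\ge0$ (positive, with errors near $\frac13$). By Lemma~\ref{lem:add}, the coefficients of $F_\alpha$ stabilize to those of
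\[
\frac{1+z^3}{1-z-2z^4}\quad\text{and}\quad\frac{1-z^6}{(1+z^2)(1-z-z^2)},
\]
respectively. The proof of \eqref{eq:modulus} applies to these limits as well, so $z_\alpha$ tends to their smallest positive poles. This proves 3).
\end{proof}

\section{Region of Attraction Analysis}\label{sec:ROA}
Throughout this section, the CSTLN is nonresonant. Let $\mathcal R_i\subset\mathbb R^n$ be the ROA of $x^{*,i}$. These sets are open, disjoint and invariant. We first recall why trajectories converge, then locate the two ends of the unstable manifold of each saddle $x^\dagger_{ij}$, and finally identify the walls.

\subsection{Convergence}
We use the energy $V(x)=\frac12x^\top(I-W)x-c\mathbf 1^\top x$. The following argument is standard for symmetric networks \cite{hopfield,permitted}.

\begin{lemma}\label{lem:conv}
Every trajectory in $\mathbb R^n$ converges to an equilibrium. The orthant $\mathbb R^n_{\ge0}$ is forward invariant, and $V$ is nonincreasing along trajectories in it.
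\end{lemma}

\begin{proof}
Since $\dot x_k\ge-x_k$, the orthant is forward invariant and every trajectory is bounded below. The entries of $W$ are nonpositive, so $y$, and hence $x$, is bounded above. In the orthant, each term of $\dot V=\sum_k(x_k-y_k)([y_k]_+-x_k)$ is nonpositive.

For an arbitrary trajectory, let $\xi=[y]_+$. Then $\dot y=-y+W\xi+c\mathbf 1$, which gives $\frac d{dt}V(\xi)=-\|\dot\xi\|_2^2$ for almost every $t$. By the invariance principle, $\xi$ is constant along each complete orbit in the limit set. The only solution of $\dot x=-x+\xi$ that is bounded on $\mathbb R$ is then $x\equiv\xi$. So the limit set consists of equilibria. It is connected, and by Theorem~\ref{thm:class} it is finite.
\end{proof}

\subsection{Unstable manifolds of the saddles}
Fix a saddle $x^\dagger=x^\dagger_{ij}$ from Corollary~\ref{cor:low}, with support $\sigma$, and let $d=\mathbf 1_{\sigma^i}-\mathbf 1_{\sigma^j}$. By \eqref{eq:y},
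\begin{equation}\label{eq:eig}
(Wd)_\sigma=(1+\mu)d_\sigma,\quad
\mu=\begin{cases}\delta,&j=i+1,\\ \delta+b,&j\ge i+4.\end{cases}
\end{equation}
So $d$ spans the unstable subspace. The gradient of $V$ at $x^\dagger$ vanishes on $\sigma$, and therefore
\begin{equation}\label{eq:drop}
V(x^\dagger+\tau d)=V(x^\dagger)-\tfrac12\mu\tau^2\|d\|_2^2 .
\end{equation}
A trajectory that leaves along $d$ may later activate neurons outside $\sigma$, so its destination cannot be read off from the linearization. We treat the two kinds of saddle separately.

\begin{lemma}[Neighboring memories]\label{lem:near}
If $j=i+1$, then $x^\dagger+\tau d\in\mathcal R_i$ for all small $\tau>0$.
\end{lemma}

\begin{proof}
At the equilibrium \eqref{eq:scale}, the energy is
\[
V=-\frac c2\,\mathbf 1^\top x=-\frac{c^2|v|}{2(a|v|-b)},
\]
which increases with $|v|$. Every saddle with three active neurons has $v_\sigma=(1-\rho,\,2-\rho,\,1-\rho)/(2-\rho^2)$, so $|v|<2$. Any equilibrium other than these saddles and the memories has two active neurons at distance at least $3$, so $|v|>2$ by \eqref{eq:window}. Hence only memories have energy below $V(x^\dagger)$. By Lemma~\ref{lem:conv}, the set
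\[
\Omega=\{x\ge0: V(x)<V(x^\dagger)\}
\]
is covered by the disjoint open sets $\mathcal R_k$. Each connected subset of $\Omega$ thus lies in one of them.

By \eqref{eq:drop}, the points $x^\dagger+\tau d$ with $0<\tau\le x^\dagger_{i+2}$ lie in $\Omega$. The last of these points is supported on $\sigma^i$. On the coordinate plane of $\sigma^i$, the function $V$ is convex with minimum at $x^{*,i}$. So the segment from that point to $x^{*,i}$ also lies in $\Omega$, and the whole path lies in $\mathcal R_i$.
\end{proof}

The remaining saddles have higher energy, and this argument does not apply to them. Instead, we trap the unstable manifold in a polyhedron. As in \cite{heli}, we use Nagumo's theorem \cite{blanchini}: a closed convex set is forward invariant under a Lipschitz vector field if the field lies in its tangent cone at every point.

\begin{lemma}[Distant memories]\label{lem:far}
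If $j\ge i+4$, then $x^\dagger+\tau d\in\mathcal R_i$ for all small $\tau>0$.
\end{lemma}

\begin{proof}
Let $U=\{i-1,i,i+1,i+2,j,j+1\}\cap[n]$. Let $\mathcal L$ be the space of vectors supported in $U$ that satisfy $x_j=x_{j+1}$ and, if $i\ge2$, also $x_{i-1}=x_{i+2}$ and $x_i=x_{i+1}$. Write $w=x_{i+2}$ and $s=x_j$. Let $\mathcal P\subset\mathcal L$ be defined by $w\ge0$, $s\ge0$ and
\begin{subequations}
\begin{align}
g_1&:=x_i-s-w\ge0,\\
g_2&:=x_{i+1}-s-\tfrac32w\ge0,\\
g_3&:=h-b(s+w)\ge0 .
\end{align}
\end{subequations}

We first show that $\mathcal P$ is forward invariant. On $\mathcal P$, every $k\notin U$ has $y_k\le b(s+w)-h\le0$. The inputs $y_k$ with $k\in U$ satisfy the same equalities as the coordinates. So the vector field is tangent to $\mathcal L$. Also, $\dot w\ge0$ when $w=0$, and $\dot s\ge0$ when $s=0$. For the other faces we use
\begin{align*}
y_i&\ge ax_i+bx_{i+1}-h,\\
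y_{i+1}&=ax_{i+1}+b(x_i+w)-h,\\
y_{i+2}&=aw+bx_{i+1}-h,\\
y_j&=(a+b)s-h,
\end{align*}
and the fact that $[A]_+\ge[B]_++[C]_+$ whenever $A\ge\max\{B,C,B+C\}$.

On the face $g_1=0$, we have $\dot g_1=[y_i]_+-[y_j]_+-[y_{i+2}]_+$. This is nonnegative because
\begin{align*}
y_i-y_j&\ge a(x_i-s)+b(x_{i+1}-s)\ge0,\\
y_i-y_{i+2}&\ge a(x_i-w)\ge0,\\
y_i-y_j-y_{i+2}&\ge h-bs\ge0 .
\end{align*}

On the face $g_2=0$, we have $\dot g_2=[y_{i+1}]_+-[y_j]_+-[\frac32y_{i+2}]_+$. Substituting $x_{i+1}=s+\frac32w$, $x_i\ge s+w$ and $h\ge b(s+w)$ gives
\begin{align*}
y_{i+1}-y_j&\ge(\tfrac32a+2b)w,\\
y_{i+1}-\tfrac32y_{i+2}&\ge as+\tfrac14bw,\\
y_{i+1}-y_j-\tfrac32y_{i+2}&\ge\tfrac54bw .
\end{align*}
So $\dot g_2\ge0$.

On the face $g_3=0$, we have $h=b(s+w)$. The bound $\dot x_k\ge y_k-x_k\ge b(x_{k-1}+x_{k+1})-h$ gives
\[
\dot x_i\ge\tfrac12bw,\quad\dot w\ge\tfrac12bw,\quad\dot x_{i+1}\ge bw,\quad\dot s\ge-bw .
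\]
Moreover, $\dot x_{i-1}$ is $\dot w$ or $0$. Therefore
\begin{align*}
\dot g_3&=a(\dot x_{i-1}+\dot x_i+\dot x_{i+1})+(a-b)\dot w+(2a-b)\dot s\\
&\ge bw\big(\tfrac32a+\tfrac12(a-b)-(2a-b)\big)=\tfrac12b^2w\ge0 .
\end{align*}
Hence $\mathcal P$ is forward invariant.

Next, we identify the limit. The four active entries of $x^\dagger$ have a common value $s_0$, and $h=(\delta+b)s_0$ there. So $x^\dagger+\tau d\in\mathcal P$ for $0<\tau\le s_0$. By Lemma~\ref{lem:conv} and \eqref{eq:drop}, the trajectory from this point converges to an equilibrium $x^e\in\mathcal P$ with $V(x^e)<V(x^\dagger)$.

Suppose that $w>0$ at $x^e$. Then $x^e_i,x^e_{i+1}>0$. If $i\ge2$, the equilibrium has a maximal run of four active neurons, which is impossible since $5\notin\mathcal Q$. If $i=1$, consider $\chi=x_1-x_3$, which is initially positive. On $\mathcal P$ we have $y_1-y_3=a\chi\ge0$, so $\dot\chi\ge-\chi$ and $\chi$ stays positive. For large times $y_1,y_3>0$, and then $\dot\chi=\delta\chi$. This contradicts boundedness.

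Thus $w=0$ at $x^e$. If $s>0$, then $x^e$ has the support of $x^\dagger$, so $x^e=x^\dagger$, contradicting $V(x^e)<V(x^\dagger)$. So the support of $x^e$ lies in $\sigma^i$, and Theorem~\ref{thm:class} gives $x^e=x^{*,i}$.
\end{proof}

The reflection $k\mapsto n+1-k$ preserves \eqref{eq:tln}. Applying it to Lemmas~\ref{lem:near} and~\ref{lem:far} shows that $x^\dagger-\tau d\in\mathcal R_j$ for all small $\tau>0$.

\subsection{Which memories share a wall}

\begin{theorem}[Adjacency of ROAs]\label{thm:walls}
Consider a nonresonant CSTLN. For $i<j$ in $[n-1]$, let $\Gamma_{ij}=\partial\mathcal R_i\cap\partial\mathcal R_j$.
\begin{enumerate}
\item If $j-i=1$ or $j-i\ge4$, then near $x^\dagger_{ij}$ the set $\Gamma_{ij}$ coincides with the hyperplane
\begin{equation}\label{eq:wall}
y_i+y_{i+1}=y_j+y_{j+1}.
\end{equation}
Nearby states belong to $\mathcal R_i$ when the left side is larger, and to $\mathcal R_j$ when it is smaller.
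\item If $j-i\in\{2,3\}$, then $\Gamma_{ij}$ has Hausdorff dimension at most $n-2$. For almost every pair of states in $\mathbb R^n$, the segment between them does not meet $\Gamma_{ij}$.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Let $\psi(x)=d^\top y(x)$. Near $x^\dagger$, exactly the neurons in $\sigma$ have positive input. From $\dot y=-y+W[y]_++c\mathbf 1$, $d^\top\mathbf 1=0$ and \eqref{eq:eig}, we obtain $\dot\psi=\mu\psi$ there. Also, $\psi(x^\dagger+\tau d)=\tau(1+\mu)\|d\|_2^2$. Since $x^\dagger$ has index $1$, the hyperplane $\psi=0$ is its local stable manifold.

Fix a small $\tau>0$. A state close to $x^\dagger$ with $\psi>0$ has the form $x^\dagger+\tau_0d+\zeta$, where $0<\tau_0<\tau$ and $\zeta$ lies in the stable subspace. Under the affine dynamics, it reaches a point within $O(\|\zeta\|_2)$ of $x^\dagger+\tau d$, uniformly in $\tau_0$. By Lemmas~\ref{lem:near} and~\ref{lem:far}, $x^\dagger+\tau d$ lies in the open set $\mathcal R_i$. So all states sufficiently close to $x^\dagger$ with $\psi>0$ lie in $\mathcal R_i$. In the same way, those with $\psi<0$ lie in $\mathcal R_j$.

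2) The set $\Gamma_{ij}$ is closed and invariant. By Lemma~\ref{lem:conv}, each of its points converges to an equilibrium in $\Gamma_{ij}$. This equilibrium is not a memory, because a memory is interior to its own ROA. It does not have index $1$ either. Indeed, by Corollary~\ref{cor:low} and part 1), each saddle of index $1$ has a neighborhood that meets only two ROAs, and their labels differ by $1$ or by at least $4$. So the limit has index at least $2$.

Near such an equilibrium the dynamics are affine, so its local stable manifold is part of an affine space of dimension at most $n-2$. Its full stable set is the union of the images of this part under the flow maps at times $0,-1,-2,\dots$, which are Lipschitz. Hence $\Gamma_{ij}$ is covered by countably many Lipschitz images of bounded subsets of $\mathbb R^{n-2}$. This gives the dimension bound. For any fixed $x\notin\Gamma_{ij}$, the union of the rays from $x$ through $\Gamma_{ij}$ is covered by countably many Lipschitz images of bounded subsets of $\mathbb R^{n-1}$, so it has measure zero. Fubini's theorem gives the last claim.
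\end{proof}

For $j=i+1$, equation \eqref{eq:wall} is the separating hyperplane of \cite[Thm.~3]{heli}. For $n\ge6$, there are $\binom{n-4}{2}$ further pairs of memories with a common wall. In a long chain, most pairs that share a wall are therefore far apart.

\section{Example}\label{sec:example}
The simulations in \cite{heli} use $n=7$, $\epsilon=0.9$, $\delta=2$ and $c=1$. Since $\epsilon/\delta$ is rational, $\alpha\approx0.30603$ is irrational. Its approximants begin
\[
\tfrac01,\ \tfrac13,\ \tfrac14,\ \tfrac27,\ \tfrac3{10},\ \tfrac4{13},\ \tfrac7{23},\ \tfrac{11}{36},\ \tfrac{15}{49}.
\]
With these weights, maximal runs of active neurons at equilibrium have lengths $2,3,6,9,12,22,35,48,\dots$ in sufficiently long chains.

For $n=7$, the relevant errors are $\eta_1\approx0.306$, $\eta_3\approx-0.082$, $\eta_4\approx0.224$ and $\eta_7\approx0.142$. The only forbidden adjacency is between two letters $3$. Table~\ref{tab:ex} lists the resulting $23$ equilibria; the first two rows are the $11$ described in \cite{heli}. The alternating sum over indices is $6-8+6-3=1$, in agreement with the parity theorem \cite[Thm.~2.6 of the arXiv version]{fixed}. For $\alpha<\frac27$, the letters $3$ and $4$ cannot be adjacent and the count is $19$. So the bound in Theorem~\ref{thm:mono} is attained here.

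\begin{table}[h]
\centering
\caption{Equilibria of the seven-neuron network}
\label{tab:ex}
\begin{tabular}{llcc}
\toprule
Letters other than $1$ & Example support & Index & Number\\
\midrule
$3$ & $\{1,2\}$ & 0 & 6\\
$4$ & $\{1,2,3\}$ & 1 & 5\\
$3,3$ & $\{1,2,5,6\}$ & 1 & 3\\
$3,4$ & $\{1,2,4,5,6\}$ & 2 & 6\\
$4,4$ & $\{1,2,3,5,6,7\}$ & 3 & 1\\
$7$ & $\{1,2,3,4,5,6\}$ & 3 & 2\\
\bottomrule
\end{tabular}
\end{table}

Eight of the $15$ pairs of memories share a wall: the five consecutive pairs, and $(1,5)$, $(1,6)$ and $(2,6)$. The difference between distances three and four can be seen directly. On either of the supports $\{1,2,4,5\}$ and $\{1,2,5,6\}$, the on-support equations give the rate $1/7.1$ to each active neuron. On the first support, $y_3=0.9/7.1>0$, so there is no equilibrium. On the second, all silent neurons have input $-2/7.1<0$, and we obtain the saddle between memories $1$ and $5$.

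\section{Conclusion}
For nonresonant CSTLNs, we classified and counted all equilibria through the continued fraction of a rotation number. We then showed that two memories share a wall of codimension one exactly when their distance is neither two nor three. These results concern the full latent space; an encoder of rank less than $n$ reaches only a slice of it, where the adjacencies may differ. It remains open whether the bound $n-2$ in Theorem~\ref{thm:walls} is always attained for $n\ge6$, and whether the adjacency rule persists at resonance.

\end{document}
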